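\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\usepackage[mathscr]{eucal}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\exi}{\mathbb{M}}
\newcommand{\pa}{\overline{\gamma}}
\newcommand{\SymP}{\mathscr{P}}
\newcommand{\fim}{\mathcal{I}}

\begin{document}

\title{A short proof that the Riemannian mean exists in\\
Kalman filtering with intermittent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Censi (2009) studied Kalman filtering for a controllable and observable
linear Gaussian system with a nonsingular state matrix, when the
observations arrive according to a Bernoulli process. He proved that, for
every positive arrival probability, the error covariance has a stationary
distribution, and that this distribution has a unique Riemannian mean for
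the Fisher Information Metric. His proof combines Bougerol's contraction
theorem, an ergodic theorem for iterated function systems, and a comparison
with an auxiliary system. This note replaces all three with one matrix
inequality, which comes from applying the estimator designed for one prior
to another prior. Iterating the inequality constructs the stationary
covariance and, in the same step, bounds its logarithm by a
square-integrable scalar series. Geometry enters only through the textbook
passage from a finite second moment to a unique mean. Controllability and
observability are still assumed; the state matrix may be singular.
\end{abstract}

\section{Introduction}

The error covariance of the Kalman filter~\cite{kalman} follows a
deterministic recursion as long as every observation reaches the filter.
Over a network that drops packets, the recursion becomes random. Sinopoli
\emph{et al.}~\cite{sinopoli} found that, for an unstable system with
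Bernoulli arrivals, the expected covariance diverges when the arrival
probability is too small.

Censi~\cite{censi09} pointed out that this threshold depends on how
covariances are averaged. His main result~\cite[Props.~2 and~3]{censi09}
is that it disappears for the Riemannian mean of the Fisher Information
Metric. Precisely, if the system is controllable and observable and its
state matrix is nonsingular, then for every positive arrival probability
there is a unique attractive stationary distribution, and its Riemannian
mean exists and is unique. The proof has two parts. The first obtains the
distribution from Bougerol's theorem on the contraction of Riccati
maps~\cite{bougerol} and from an ergodic theorem of Barnsley and
Elton~\cite{barnsley}. The second bounds the distance from the Riccati
fixed point, using an auxiliary ``pessimist'' system solved in closed form
and a monotonicity lemma for the distance.

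The contraction approach was later extended to dependent
arrivals~\cite{censi11,zhou}, which are not treated here. Lee and
Lim~\cite{leelim} generalized the contraction theorem, and Levy and
Zorzi~\cite{levy} recovered Bougerol's result from theirs by putting a
block of filter steps into a normal form. A different route to the
stationary distribution is due to Kar \emph{et al.}~\cite{kar,karmoura}.
For detectable systems with positive definite process noise, they combine
stochastic boundedness with a limit-set dichotomy for order-preserving,
strongly sublinear random dynamical systems.

The aim of this note is to prove Censi's result directly, without a
Lipschitz estimate for the Riemannian distance and without a limit theorem
for random systems. We follow the relative gap $t$ in an inequality
$P'\le(1+t)P$. If the state has dimension $n$, no block of $n$ steps
increases this gap, and a block without losses multiplies it by a fixed
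factor smaller than one. The stationary covariance is then an increasing
limit whose relative increments are summable. Their sum bounds the
logarithm of the covariance, which is what the Fisher distance measures.

The tools are old. Writing the Riccati map as a minimum of affine maps is
standard~\cite{anderson,sinopoli}, and we group the steps into blocks as
in~\cite{censi09,levy}. That concave positive maps shrink relative gaps is
an idea from Krasnosel'skii's theory~\cite{kras}; order and concavity are
applied to Riccati equations in~\cite{kar,wulin}. Monotone backward
iteration goes back to Loynes~\cite{loynes}, and summing products of
contraction factors is the method of Diaconis and Freedman~\cite{df}. Our
contribution is to combine these so that one elementary estimate does the
work of both parts of the original proof.

Section~\ref{sec:example} sets up the model and gives a short proof of the
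scalar example that motivates~\cite{censi09}. Section~\ref{sec:means}
recalls Riemannian means. Section~\ref{sec:fisher} proves the main result,
without the assumption that the state matrix is nonsingular.
Propositions~\ref{pro:scalar}--\ref{pro:mean} contain the propositions with
the same numbers in~\cite{censi09}.

\paragraph*{Notation}
Matrices are real, $A^*$ is the transpose of $A$, and $\lambda_i(A)$ are
its eigenvalues. The identity is $I$, and $\SymP(n)$ is the set of
$n\times n$ positive definite matrices. For symmetric matrices, $P\le P'$
means that $P'-P$ is positive semidefinite. The minimum of a family of
symmetric matrices is a member of the family that lies below all the
others.

\section{Motivating example}\label{sec:example}

The model is
\[
x(k+1)=Ax(k)+B\omega(k),\qquad y(k)=Cx(k)+\epsilon(k),
\]
with $x(k)\in\mathbb{R}^n$. The vectors $\omega(k)$ and $\epsilon(k)$ are
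standard Gaussian, and $x(0)$ is Gaussian with covariance $P(0)\ge0$. For
$k\ge1$, the filter receives $y(k)$ when $\gamma(k)=1$, where $\gamma(k)$
is a Bernoulli variable with mean $\pa$. All the variables $x(0)$,
$\omega(k)$, $\epsilon(k)$, $\gamma(k)$ are independent. Given the arrivals
and the received observations, the estimation error $e(k)$ is a centered
Gaussian vector~\cite{sinopoli}. Its covariance $P(k)$ equals $h(P(k-1))$
after a loss and $g(P(k-1))$ after an arrival, where
\begin{align*}
h(P)&=APA^*+Q,\qquad Q=BB^*,\\
g(P)&=h(P)-h(P)C^*\bigl(Ch(P)C^*+I\bigr)^{-1}Ch(P).
\end{align*}
Both maps are continuous on $\{P\ge0\}$. When $h(P)$ is invertible,
$g(P)=(h(P)^{-1}+\fim)^{-1}$ with $\fim=C^*C$. A distribution is
\emph{stationary} if it is invariant for the Markov chain $P(k)$. It is
\emph{attractive} if $P(k)$ converges to it in distribution for every
$P(0)$, possibly random, that is independent of the arrivals.

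Already in dimension one, each moment of the error has its own critical
probability. The cases $s=1,2$ below are~\cite[Prop.~1]{censi09}; for the
power-law tails behind them, see~\cite{mo}.

\begin{prop}\label{pro:scalar}
Let $n=1$, $A=a>1$, $\fim>0$, $Q\ge0$ and $\pa\in(0,1]$. Let $P$ have the
stationary distribution on $(0,\infty)$ and, given $P$, let $e$ be a
centered Gaussian variable with variance $P$. For each $s>0$, the moment
$\ex\{|e|^s\}$ is finite if and only if $\pa>1-a^{-s}$.
\end{prop}

\begin{IEEEproof}
Put $V(P)=\bigl(P+Q/(a^2-1)\bigr)^{s/2}$ and $\kappa=(1-\pa)a^s$. Since
$\ex\{|e|^s\}$ is a constant multiple of $\ex\{P^{s/2}\}$, it is finite
exactly when $m=\ex\{V(P)\}$ is. We have
\[
V(h(P))=a^sV(P),\qquad 0<V(g(P))\le V(1/\fim).
\]
If $m$ is finite, stationarity gives
$m=\kappa m+\pa\,\ex\{V(g(P))\}>\kappa m$, so $\kappa<1$. Conversely,
stationarity and $a^s>1$ show that $m_\ell=\ex\{\min(V(P),\ell)\}$
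satisfies $m_\ell\le\kappa m_\ell+V(1/\fim)$. If $\kappa<1$, letting
$\ell\to\infty$ gives $m\le V(1/\fim)/(1-\kappa)$.
\end{IEEEproof}

The stationary distribution in this statement exists and is unique. For
$Q>0$ this is a case of Proposition~\ref{pro:stationary} below. For $Q=0$
we have $1/P(k)=a^{-2}/P(k-1)+\fim\gamma(k)$, so $1/P$ has the law of
$\fim\sum_{j\ge0}a^{-2j}\gamma(j+1)$, which is almost surely positive.

The threshold $1-a^{-s}$ tends to zero with $s$. This suggests that an
average taken on a logarithmic scale has no threshold.

\section{Means on Riemannian manifolds}\label{sec:means}

Let $X$ be a random point of a Riemannian manifold with distance $d$. Its
Riemannian mean $\exi\{X\}$ is the minimizer of
\[
J(y)=\ex\{d^2(X,y)\}.
\]
The distance satisfies the \emph{semiparallelogram law} if, for any two
points $y_1,y_2$, there is a point $m$ such that
\begin{equation}\label{eq:semi}
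d^2(x,m)\le\tfrac12d^2(x,y_1)+\tfrac12d^2(x,y_2)-\tfrac14d^2(y_1,y_2)
\qquad\text{for all }x.
\end{equation}
This is the metric form of nonpositive curvature. The next fact is
classical~\cite{karcher,sturm}, and~\cite{censi09} relies on it too. We
recall its proof.

\begin{lemma}\label{lem:mean}
If $d$ is complete and satisfies~\eqref{eq:semi}, and $J$ is finite at one
point, then $J$ has exactly one minimizer.
\end{lemma}

\begin{IEEEproof}
By the triangle inequality, $\sqrt J$ is finite everywhere and
$1$-Lipschitz. Averaging~\eqref{eq:semi} over $x=X$ gives
$\tfrac14d^2(y_1,y_2)\le\tfrac12J(y_1)+\tfrac12J(y_2)-\inf J$. Hence a
minimizing sequence is Cauchy, its limit is a minimizer, and any two
minimizers coincide.
\end{IEEEproof}

\section{The Fisher metric for the manifold of Gaussian distributions}
\label{sec:fisher}

\subsection{Fisher Information Metric}

Identify a nondegenerate centered Gaussian distribution with its covariance
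in $\SymP(n)$. Up to a constant factor, which does not affect the mean, the
Fisher Information Metric induces the distance
\begin{equation}\label{eq:dist}
d(P_1,P_2)=\Bigl[\,\sum_{i=1}^n\log^2\lambda_i(P_1P_2^{-1})\Bigr]^{1/2}.
\end{equation}
This distance is complete and satisfies~\eqref{eq:semi};
see~\cite[Ch.~6]{bhatia}. It is not used until Section~\ref{sub:mean}.

\subsection{Existence of the stationary distribution}

Call a composition of $n$ maps from $\{g,h\}$ a \emph{block}. There are
finitely many blocks, and $g^n$ is the one without losses.

\begin{lemma}\label{lem:gap}
Let $(A,B)$ be controllable and $(A,C)$ observable. There are $\alpha>0$
and $\rho\in[0,1)$ such that, for every block $F$, all $P,P'\ge0$ and all
$t\ge0$, we have $F(P)\ge\alpha I$ and
\begin{equation}\label{eq:gap}
P'\le(1+t)P\quad\Longrightarrow\quad F(P')\le(1+\rho_F\,t)\,F(P),
\end{equation}
where $\rho_F=\rho$ if $F=g^n$ and $\rho_F=1$ otherwise. In particular
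($t=0$), blocks preserve the order.
\end{lemma}

\begin{IEEEproof}
Fix arrivals $\gamma(1),\dots,\gamma(n)$ that produce $F$, and let $x(0)$
be centered with covariance $P$. Stack the vectors
$\gamma(j)Cx(j)+\epsilon(j)$, $1\le j\le n$, into $z$. A lost observation
is thus replaced by independent noise, which carries no information. Then
\[
x(n)=A^nx(0)+Rw,\qquad z=Hx(0)+Tw+v,
\]
where $w$ and $v$ stack the process and observation noises,
$R=[A^{n-1}B,\dots,AB,B]$, and $H,T$ depend only on the system and the
arrivals. The estimator $Kz$ of $x(n)$ has error covariance
$L_KPL_K^*+N_K$, where
\[
L_K=A^n-KH,\qquad N_K=(R-KT)(R-KT)^*+KK^*.
\]
The conditional mean of $x(n)$ is one of these estimators. Its error is
uncorrelated with $z$, so it has the least error covariance:
\begin{equation}\label{eq:min}
F(P)=\min_K\,\bigl(L_KPL_K^*+N_K\bigr).
\end{equation}

If $u^*N_Ku=0$, then $K^*u=0$ and $R^*u=0$, so $u=0$ by controllability.
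Thus $F(0)=\min_KN_K$ is positive definite. As there are finitely many
arrival patterns, some $\alpha>0$ satisfies $N_K\ge\alpha I$ for all
patterns and all $K$. In particular, $F(P)\ge\alpha I$.

When there are no losses, $H=OA$, where the observability matrix $O$ has a
left inverse $O^+$. The choice $K=A^{n-1}O^+$ gives $L_K=0$. Hence
$g^n(P)\le\beta I$ for some $\beta\ge\alpha$ and all $P$. Put
$\rho=1-\alpha/\beta$.

Now let $K$ attain the minimum in~\eqref{eq:min} for $P$. We have
$N_K\ge(1-\rho_F)F(P)$: this is trivial if $\rho_F=1$, and otherwise
$N_K\ge\alpha I\ge(\alpha/\beta)g^n(P)$. Using the same $K$ for $P'$,
\[
F(P')\le(1+t)L_KPL_K^*+N_K=(1+t)F(P)-tN_K\le(1+\rho_F\,t)F(P),
\]
which is~\eqref{eq:gap}.
\end{IEEEproof}

Iterating~\eqref{eq:gap} gives the stationary distribution together with a
bound on it.

\begin{prop}\label{pro:stationary}
Let $(A,B)$ be controllable, $(A,C)$ observable, and $\pa\in(0,1]$. Then
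$P(k)$ has a unique stationary distribution, which is attractive. It is the
law of a random matrix $X$ such that, almost surely,
\begin{equation}\label{eq:bound}
\alpha I\le X\le e^{cZ}\alpha I,
\end{equation}
where $\alpha,c>0$ are constants and $Z\ge0$ is a random variable with
$\ex\{Z^2\}<\infty$.
\end{prop}

\begin{IEEEproof}
Take $\alpha$ and $\rho$ from Lemma~\ref{lem:gap}, and choose $c>0$ with
$F(\alpha I)\le(1+c)\alpha I$ for every block $F$. Let $F_1,F_2,\dots$ be
independent random blocks, each generated by $n$ Bernoulli arrivals. Define
\[
\Phi_k=F_1\circ\dots\circ F_k,\qquad X_k=\Phi_k(\alpha I),\qquad
r_k=\rho_{F_1}\cdots\rho_{F_k},\qquad Z=\sum_{k\ge0}r_k,
\]
with $X_0=\alpha I$ and $r_0=1$. Since
$\theta=\ex\{\rho_{F_1}^2\}\le1-\pa^{\,n}(1-\rho^2)<1$, Minkowski's
inequality gives
\[
\ex\{Z^2\}^{1/2}\le\sum_{k\ge0}\theta^{k/2}<\infty.
\]
In particular, $Z<\infty$ and $r_k\to0$ almost surely.

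Applying Lemma~\ref{lem:gap} to $F_k,\dots,F_1$ in turn,
\begin{equation}\label{eq:sandwich}
\alpha I\le P\le(1+t)\alpha I\quad\Longrightarrow\quad
X_k\le\Phi_k(P)\le(1+t\,r_k)X_k.
\end{equation}
With $P=F_{k+1}(\alpha I)$ and $t=c$, this gives
\[
X_k\le X_{k+1}\le e^{c\,r_k}X_k.
\]
So $X_k$ increases almost surely to a limit $X$ that
satisfies~\eqref{eq:bound}. By~\eqref{eq:sandwich} again,
$\Phi_k(P)\to X$ almost surely for every $P\ge\alpha I$.

It remains to return to the filter. Fix $j\in\{n,\dots,2n-1\}$, so that
$P(j)\ge\alpha I$ whatever $P(0)$ is. Reversing the order of $k$
independent, identically distributed blocks does not change their joint
law. Hence, given $P(j)=P$, the matrix $P(j+nk)$ is distributed as
$\Phi_k(P)$. By bounded convergence, $P(j+nk)$ converges in distribution to
$X$. These $n$ values of $j$ cover all residues modulo $n$, so the law of
$X$ is attractive. It is stationary because $g$ and $h$ are continuous. Any
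stationary distribution, taken as the law of $P(0)$, is its own limit and
therefore equals the law of $X$.
\end{IEEEproof}

\subsection{Existence of the Riemannian mean}\label{sub:mean}

The main result can now be read off from~\eqref{eq:bound}.

\begin{prop}\label{pro:mean}
Let $(A,B)$ be controllable and $(A,C)$ observable. For every
$\pa\in(0,1]$, the stationary distribution has a unique Riemannian mean in
$\SymP(n)$ for the distance~\eqref{eq:dist}.
\end{prop}

\begin{IEEEproof}
By~\eqref{eq:bound}, the eigenvalues of $X/\alpha$ lie in $[1,e^{cZ}]$.
Therefore $\ex\{d^2(X,\alpha I)\}\le nc^2\,\ex\{Z^2\}<\infty$, and
Lemma~\ref{lem:mean} applies.
\end{IEEEproof}

\section{Conclusions}

For a controllable and observable system with Bernoulli arrivals, the
absence of a critical probability for the Riemannian mean has a simple
cause. After $n$ consecutive arrivals, at least a fixed fraction of the
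error covariance is due to the noise of those $n$ steps. If the estimator
is kept fixed, that part does not grow when the prior is inflated. The
relative influence of the remote past therefore decays geometrically in
mean square, for every positive arrival probability. Relative increments
add on a logarithmic scale, so the series that constructs the stationary
covariance also bounds its Fisher distance from a fixed matrix. The Riccati
fixed point, the Riemannian contraction theorem, the ergodic theorem and
the comparison system are not needed.

\end{document}
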